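# Sharp Dimension Thresholds for Representation Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bound of Pentina and Lampert turns lifelong learning of a shared subspace into a non-convex problem on the Stiefel manifold. The bound assumes no model for the tasks, but it leaves open whether a good subspace can be found.

We ask how many extra dimensions a learner needs in order to match the best $k$-dimensional subspace on arbitrary data. Let $m$ be the sample size per task and $C$ the parameter of ridge regression. Up to a small additive constant, the answer is $mC/(\sqrt m+\sqrt{m+C})^2$. Above this value an explicit, efficiently computable hyperposterior succeeds, and below it the problem is NP-hard. For local search, the method originally proposed, the threshold is $C+mC/(m+C)$. This is at least eight times larger, and the ratio is unbounded. Neither threshold depends on $k$, the input dimension or the number of tasks.

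## 1. Introduction

A learner that has solved many tasks should find the next one easier (Baxter, 2000). One way to achieve this is to extract a few linear features that served the earlier tasks well and to use only those in the future. The statistical side of this idea is well understood, even when the tasks have arbitrary and mutually different data distributions (Maurer, 2009; Maurer et al., 2016). To benefit from such guarantees, however, one must first solve a non-convex optimization problem.

**Representation transfer.** Pentina & Lampert (2014) derive such a problem from a PAC-Bayesian bound. Their prior is an isotropic Gaussian of variance $\sigma$ on a subspace with orthonormal basis $B$, and each task is solved by ridge regression inside this subspace. They replace the hyperposterior and the posteriors by their modes and then run gradient descent on the Stiefel manifold. For $n$ training sets $(X_i,Y_i)$ of size $m$, with the inputs as columns of $X_i\in\mathbb R^{d\times m}$, the objective is

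$$
\frac1n\sum_{i=1}^n\min_w\Big\{\frac1m\|Y_i-X_i^\top Bw\|^2+\frac1C\|w\|^2\Big\}. \tag{1}
$$

Here we have tied their two parameters by $C=2\sigma\sqrt m$, the value for which ridge regression minimizes each task's contribution to the objective.

Objective (1) penalizes the norm of the weights, not the dimension of the subspace. A learner can therefore afford a slightly larger subspace than necessary. This suggests a question: *how many extra dimensions make it easy to do as well as the best $k$-dimensional subspace?*

We answer it for polynomial-time algorithms and for local search, and the two answers differ. Section 2 proves the positive results and derives a guarantee for future tasks. Section 3 constructs the matching hard instances.

**Earlier work.** Objectives like (1) go back to Ando & Zhang (2005) and Argyriou et al. (2008). Chen et al. (2009) relaxed projections to the convex set that we use below and gave a data-dependent condition under which their relaxation is exact. Later recovery guarantees assume a planted subspace and regular input distributions (Tripuraneni et al., 2021; Ding et al., 2026; Cai et al., 2026).

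For arbitrary data, the lossless rounding known to us is rank reduction for semidefinite programs (Pataki, 1998; Tantipongpipat et al., 2019, Theorem 1.8). Applied to the $n$ Gram matrices of the tasks, it needs $O(m\sqrt n)$ extra dimensions. This grows without bound over the life of the learner. We need at most $m+2$.

Several of our techniques have predecessors. Testing second-order optimality in a random direction is a standard way to analyze overparametrized problems (Mei et al., 2017; McRae & Boumal, 2024; Criscitiello, 2026). Madan et al. (2019) found that local search can fail for A-optimal design, whose objective also involves an inverse matrix. Our reduction uses the link between two-prover games and quadratic programming (Bellare & Rogaway, 1995; Brieden, 2002), and it encodes labels by sums of independent bits, as in Briët et al. (2017).

**Gaussian subspaces.** The span of $K$ independent $\mathcal N(0,\Sigma)$ vectors follows the matrix angular central Gaussian distribution (Chikuse, 1990). Oversampled subspaces of this kind underlie the randomized SVD (Halko et al., 2011). When $\Sigma$ has large stable rank, their expected projection is close to $\gamma\Sigma(I+\gamma\Sigma)^{-1}$ for a suitable $\gamma$ (Dereziński et al., 2020; Dereziński & Rebrova, 2024). We will need a one-sided form of this relation without an error term, and we include a proof.

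## 2. Tractable Representation Transfer

Our only assumption on a training set $S=(X,Y)$ is the normalization $\frac1m\|X\|_F^2\le1$ and $Y\in[-1,1]^m$. Put $Z=\sqrt{C/m}\,X$ and $y=Y/\sqrt m$, so that $\|Z\|_F^2\le C$ and $\|y\|\le1$. For $M\succeq0$ define

$$
f_S(M)=y^\top(I+Z^\top MZ)^{-1}y,\qquad F(M)=\frac1n\sum_{i=1}^n f_{S_i}(M).
$$

By the ridge regression formula,

$$
f_S(M)=\min_{v\in\operatorname{range}M}\ \|y-Z^\top v\|^2+v^\top M^+v. \tag{2}
$$

Hence (1) equals $F(\Pi)$ for the orthogonal projection $\Pi=BB^\top$. The function $F$ is convex and takes values in $[0,1]$. With $J=(I+Z^\top MZ)^{-1}$, $a=ZJy$ and $R=ZJZ^\top$, we have

$$
f_S(M+\Delta)=f_S(M)-a^\top\Delta a+a^\top\Delta R\Delta a+O(\|\Delta\|^3). \tag{3}
$$

For $k\ge1$, let $\mathrm{OPT}_k$ be the minimum of $F$ over projections of rank $k$. Let $\mathrm{REL}_k\le\mathrm{OPT}_k$ be its minimum over

$$
\mathcal M_k=\{M:\ 0\preceq M\preceq I,\ \operatorname{tr}M=k\}.
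$$

The learner uses a subspace of dimension $K=k+p\le d$, where $p\ge0$ is an integer. The two thresholds for $p$ are

$$
T=\frac{mC}{(\sqrt m+\sqrt{m+C})^2},\qquad L=C+\frac{mC}{m+C}.
$$

Our main result places the boundary of tractability at $T$.

**Theorem 1.**

*(a) If $p\ge T+2$, a randomized algorithm finds, with probability at least $2/3$, a projection $\Pi$ of rank $k+p$ with $F(\Pi)\le\mathrm{REL}_k+\varepsilon$. Its running time is polynomial in $n,d,m,C$ and $1/\varepsilon$.*

*(b) Fix $m\ge2$, a rational $C>0$ and $p<(1-\frac1m)T$. Given the data and $k$, it is NP-hard to find a projection $\Pi$ of rank $k+p$ with $F(\Pi)\le\mathrm{OPT}_k+\varepsilon$, even when $1/\varepsilon$ is polynomially bounded.*

Since $T<m$, part (b) covers every $p\le T-1$. It also always covers $p=0$. We prove it in Section 3.2.

Part (a) rests on a choice of hyperposterior. For $0\prec M\prec I$, let $\mathcal Q_M$ be the law of the span of $K$ independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=M(I-M)^{-1}$. This one distribution is as good as $M$ on every task, observed or not.

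**Proposition 2.** *If $K\ge\operatorname{tr}M+T+2$, then every training set $S$ satisfies*

$$
\mathbf E_{\Pi\sim\mathcal Q_M}f_S(\Pi)\le f_S(M).
$$

**Proof.** Write $\operatorname{df}(\Sigma)=\operatorname{tr}\Sigma(I+\Sigma)^{-1}$, so that $\operatorname{df}(\Sigma)=\operatorname{tr}M$. We use the following lemma, proved in Appendix A.

**Lemma 3.** *Let $\Sigma\succ0$ and $\operatorname{df}(\Sigma)+2\le K\le d$. The projection $\Pi$ onto the span of $K$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathbf E(I-\Pi)\preceq(I+\Sigma)^{-1}$.*

We apply it in coordinates adapted to the task. Let $H=I+ZZ^\top$ and complete the square:

$$
\|y-Z^\top v\|^2+\|v\|^2=q+\|H^{1/2}v-h\|^2
$$

for a number $q$ and a vector $h$. The map $H^{1/2}$ takes our random subspace to a Gaussian subspace with covariance $\Sigma_H=H^{1/2}\Sigma H^{1/2}$. Let $\Pi_H$ be the projection onto it. From (2) and $M^{-1}=I+\Sigma^{-1}$ we obtain

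$$
f_S(\Pi)=q+h^\top(I-\Pi_H)h,\qquad f_S(M)=q+h^\top(I+\Sigma_H)^{-1}h.
$$

By Lemma 3 it remains to show that

$$
\operatorname{df}(\Sigma_H)\le\operatorname{df}(\Sigma)+T. \tag{4}
$$

First suppose that $H=I+cuu^\top$ for a unit vector $u$, and put $\mu=u^\top Mu$. We have $\operatorname{df}(\Sigma_H)=\operatorname{tr}H(M^{-1}+cuu^\top)^{-1}$. The Sherman–Morrison formula and $u^\top M^2u\ge\mu^2$ give

$$
\operatorname{df}(\Sigma_H)-\operatorname{df}(\Sigma)=\frac{c\,u^\top(M-M^2)u}{1+c\mu}\le\varphi_c(\mu):=\frac{c\mu(1-\mu)}{1+c\mu}. \tag{5}
$$

On $[0,1]$ the function $\varphi_c$ is maximal at $\mu=1/(1+\sqrt{1+c})$, where it equals

$$
\tau(c)=1-\frac{2}{1+\sqrt{1+c}}.
$$

In general, $H$ is a product of at most $m$ commuting factors $I+c_ju_ju_j^\top$ with $\sum_jc_j\le C$. Apply (5) once for each factor. Since $\tau$ is increasing and concave, the total increase is at most $m\,\tau(C/m)=T$. This proves (4). ∎

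**Proof of Theorem 1(a).** In (3) we have $\|a\|^2\le C$ and $\|R\|\le C$. Two elements of $\mathcal M_k$ differ by at most $1$ in operator norm, so the second derivative of $F$ along the segment between them is at most $2C^2$. The Frank–Wolfe method therefore has error at most $4C^2/(t+2)$ after $t$ steps (Jaggi, 2013, Theorem 1). Each step solves $n$ ridge problems and one eigenvalue problem.

Let $\varepsilon<1$, compute $M_0\in\mathcal M_k$ with $F(M_0)\le\mathrm{REL}_k+\varepsilon$, and set

$$
M=(1-\varepsilon)M_0+\varepsilon\frac kd I. \tag{6}
$$

This matrix has trace $k$ and eigenvalues in $[\varepsilon/d,\,1-\varepsilon/d]$. Convexity and Proposition 2 give

$$
\mathbf E_{\Pi\sim\mathcal Q_M}F(\Pi)\le F(M)\le\mathrm{REL}_k+2\varepsilon. \tag{7}
$$

By Markov's inequality, a draw satisfies $F(\Pi)\le\mathrm{REL}_k+3\varepsilon$ with probability at least $\varepsilon/4$. Return the best of $O(1/\varepsilon)$ draws and rescale $\varepsilon$. ∎

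Two limits help to interpret $T$. Under strong regularization ($C\ll m$) it is about $C/4$, however large the tasks are. Under weak regularization ($C\to\infty$) it increases to $m$. Thus the learner never needs much more room than the data of a single task occupy, even though it serves arbitrarily many tasks.

### 2.1. Local Search

The algorithm of Pentina & Lampert (2014) moves on the manifold itself. Call $\Pi$ *second-order critical* if, along every smooth curve of projections through $\Pi$, the first derivative of $F$ vanishes and the second is nonnegative. Every local minimum has this property.

**Theorem 4.**

*(a) If $p\ge L+1$, every second-order critical projection $\Pi$ of rank $k+p$ satisfies $F(\Pi)\le\mathrm{REL}_k$.*

*(b) If $m\ge2$, $k\ge m-1$ and $p\le L-1$, there are data for which a projection $\Pi$ of rank $k+p$ is a local minimum with positive definite Hessian, and yet $F(\Pi)>\mathrm{OPT}_k$.*

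Part (b) is proved in Section 3.1.

**Proof of (a).** Write $\Pi^\perp=I-\Pi$. For $V=\Pi^\perp V\Pi$ consider the curve

$$
e^{t(V-V^\top)}\,\Pi\,e^{-t(V-V^\top)}=\Pi+t(V+V^\top)+t^2(VV^\top-V^\top V)+O(t^3). \tag{8}
$$

Let $a_i,R_i$ be the quantities in (3) for task $i$ at $\Pi$, and let $G=\frac1n\sum_ia_ia_i^\top=-\nabla F(\Pi)$. The first-order condition gives $\Pi^\perp G\Pi=0$. The second-order condition says that

$$
\|Va\|^2-\|V^\top a\|^2+(Va+V^\top a)^\top R\,(Va+V^\top a) \tag{9}
$$

has a nonnegative average over the tasks.

Fix $M\in\mathcal M_k$ and put $U=\Pi^\perp M\Pi^\perp$ and $W=\Pi(I-M)\Pi$. Then $0\preceq U\preceq\Pi^\perp$, $0\preceq W\preceq\Pi$ and $\operatorname{tr}W-\operatorname{tr}U=p$. Choose $V=U^{1/2}\Xi W^{1/2}$, where $\Xi$ has independent standard Gaussian entries. For one task, set $\alpha^2=a^\top Ua$ and $\beta^2=a^\top Wa$. The expectation of (9) is

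$$
(\operatorname{tr}U+\operatorname{tr}UR)\,\beta^2-(\operatorname{tr}W-\operatorname{tr}WR)\,\alpha^2+2a^\top WRUa. \tag{10}
$$

We bound the terms that involve $R$. The $m\times m$ matrix $A=Z^\top\Pi Z$ has trace at most $C$, and $J=(I+A)^{-1}$. Concavity of $x/(1+x)$ gives

$$
\operatorname{tr}WR\le\operatorname{tr}\Pi R=\operatorname{tr}AJ\le\frac{mC}{m+C}.
$$

Moreover $JAJ=J-J^2\preceq I-J$, so

$$
\|\Pi RU^{1/2}\|_F^2=\operatorname{tr}(UZJAJZ^\top)\le C-\operatorname{tr}UR.
$$

Since $\|Wa\|\le\beta$, it follows that

$$
2a^\top WRUa\le2\alpha\beta\sqrt{C-\operatorname{tr}UR}\le\alpha^2+(C-\operatorname{tr}UR)\,\beta^2.
$$

Insert both bounds into (10) and average over the tasks:

$$
0\le(\operatorname{tr}U+C)\operatorname{tr}GW-\Big(\operatorname{tr}W-\frac{mC}{m+C}-1\Big)\operatorname{tr}GU.
$$

For $p\ge L+1$ the second bracket is at least the first, which is positive. Hence $\operatorname{tr}GU\le\operatorname{tr}GW$. Because $F$ is convex and $\Pi^\perp G\Pi=0$,

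$$
F(M)\ge F(\Pi)-\operatorname{tr}G(M-\Pi)=F(\Pi)-\operatorname{tr}GU+\operatorname{tr}GW\ge F(\Pi). \tag{11}
$$

∎

With $\kappa=1+C/m$, the ratio of the two thresholds is

$$
\frac LT=\frac{(1+\kappa)(1+\sqrt\kappa)^2}{\kappa}\ge8.
$$

For $m=100$ and $C=10$, five extra dimensions suffice for Theorem 1, while local search can be trapped with eighteen. For $m=2$, four extra dimensions suffice at every $C$, while local search can be trapped with about $C$.

Both theorems also apply to a learner whose dimension $K>p$ is prescribed. If $\Pi^*$ is optimal at rank $K$, then $\frac{K-p}{K}\Pi^*\in\mathcal M_{K-p}$. Since $F(\theta M)\le F(M)/\theta$ for $0<\theta\le1$, we get $\mathrm{REL}_{K-p}\le\frac{K}{K-p}\mathrm{OPT}_K$. This gives approximation ratio $K/(K-p)$, with $p=\lceil T\rceil+2$ for our algorithm (up to its additive $\varepsilon$) and $p=\lceil L\rceil+1$ for every local minimum.

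### 2.2. Transfer Risk

Proposition 2 concerns a hyperposterior, so it can enter the PAC-Bayesian bound without any approximation by modes. Suppose the tasks are sampled i.i.d. from an environment in which $\|x\|\le1$ and labels lie in $[-1,1]$. The loss is the truncated squared loss, or the $0/1$ loss if the labels are $\pm1$. In a sampled subspace, the prior is $P=\mathcal N(0,\sigma I_K)$. The posterior $Q_i$ has the same covariance and is centered at the ridge solution $w_i$.

Let $\operatorname{er}(\mathcal Q)$ be the expected loss of the resulting Gibbs predictor on a new task, and $\widehat{\operatorname{er}}(\mathcal Q)$ its average training loss on the observed tasks. For a fixed hyperprior $\mathcal P$, Theorem 1 of Pentina & Lampert (2014) implies that with probability at least $1-\delta$, for all $\mathcal Q$,

$$
\operatorname{er}(\mathcal Q)\le\widehat{\operatorname{er}}(\mathcal Q)+\frac1{n\sqrt m}\sum_{i=1}^n\mathbf E_{P\sim\mathcal Q}\mathrm{KL}(Q_i\|P)+\frac{2\,\mathrm{KL}(\mathcal Q\|\mathcal P)}{\sqrt n}+r, \tag{12}
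$$

where $r=\frac{1}{\sqrt n}\big(\frac18+2\log\frac2\delta\big)+\frac1{8\sqrt m}$.

**Corollary 5.** *Let $K\ge k+T+2$ and $\sigma=C/(2\sqrt m)$, and let $M$ be the matrix (6). With probability at least $1-\delta$,*

$$
\operatorname{er}(\mathcal Q_M)\le\mathrm{OPT}_k+2\varepsilon+\sigma+\frac{2Kd\log(d/\varepsilon)}{\sqrt n}+r.
$$

**Proof.** Both losses are at most the squared loss, and sampling from $Q_i$ increases the expected squared loss by at most $\sigma$. Also $\mathrm{KL}(Q_i\|P)=\|w_i\|^2/(2\sigma)$. So the first two terms of (12) sum to at most $\mathbf E_{\mathcal Q_M}F+\sigma$, to which (7) applies.

Take $\mathcal P$ uniform. It is the law of the span of $K$ independent $\mathcal N(0,sI)$ vectors, for any $s>0$. Data processing with $s=\operatorname{tr}\Sigma/d$ gives

$$
\mathrm{KL}(\mathcal Q_M\|\mathcal P)\le\frac K2\sum_{j=1}^d\log\frac{s}{\lambda_j(\Sigma)}\le Kd\log\frac d\varepsilon,
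$$

because the eigenvalues of $\Sigma$ lie in $[\varepsilon/d,\,d/\varepsilon]$. ∎

### 2.3. Other Loss Functions

Proposition 2, and Theorem 4(a) for local minima, remain true for every nonnegative convex loss whose derivative in the prediction is $2$-Lipschitz. The logistic loss is an example. Here $f_S$ is defined by changing the loss in (2).

To see this, fix $M_0$ and let $t_j$ be the predictions of the minimizer in (2) at $M_0$. The $j$-th loss lies between its tangent at $t_j$ and that tangent plus $(t-t_j)^2$. These two bounds define objectives $f^-\le f_S\le f^+$. All three agree at $M_0$, because the inner problems are convex and share their value and gradient at the minimizer. Up to a constant, $f^+$ is a ridge objective with modified labels. The function $f^-(M)=\mathrm{const}-a^\top Ma$ is its tangent at $M_0$.

Neither of the two proofs used the bound on the labels. For Proposition 2, take $M_0=M$ and apply it to $f^+$. For Theorem 4(a), take $M_0=\Pi$. A local minimum of $F$ is then a local minimum of $F^+$, and (11) gives $F(M)\ge F^-(M)\ge F(\Pi)$.

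## 3. Hard Instances

Both lower bounds use tasks with a single nonzero label. Write $c=C/m$. A *probe* consists of a signal vector $b$ and a nuisance matrix $Z_0$ with at most $m-1$ columns. Its *gain* is

$$
g(\Pi)=b^\top\Pi b-b^\top\Pi Z_0(I+Z_0^\top\Pi Z_0)^{-1}Z_0^\top\Pi b\ \in[0,\|b\|^2]. \tag{13}
$$

We call the subtracted term the *penalty*. The associated task has the input $\eta b$ with label $1$ and the columns of $Z_0/\sqrt c$ with label $0$. It is padded to size $m$ with zeros. By the Schur complement formula,

$$
m\,f_S(\Pi)=\frac1{1+c\eta^2g(\Pi)}.
$$

Give finitely many probes nonnegative rational weights of total $\Lambda$, realized by repeating tasks. If $\Gamma(\Pi)$ is the weighted sum of their gains, then

$$
mF(\Pi)=1-\frac{c\eta^2}{\Lambda}\big(\Gamma(\Pi)-r_\eta(\Pi)\big),\qquad0\le r_\eta\le c\eta^2\Lambda\max\|b\|^4. \tag{14}
$$

For fixed probes, the first two derivatives of $r_\eta$ are also $O(\eta^2)$. It therefore suffices to study the maximization of $\Gamma$.

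### 3.1. Local Minima

**Proof of Theorem 4(b).** For $0<C'<C$ put $\rho=(m-1)C'/(m-1+C')$. Since

$$
\frac{mC}{m+C}-\frac{(m-1)C}{m-1+C}<1,
$$

we can choose $C'$ with $p<C'+\rho$. Let $d=K+k$. Call $K$ of the coordinates *inner* and the other $k$ *outer*. We use two families of probes.

- Each inner coordinate $u$ is a signal $b=e_u$, with total weight $1$. Its nuisance is $\sqrt{C'}\,e_v$ for a uniformly chosen outer coordinate $v$.
- Each outer coordinate $v$ is a signal $b=e_v$, with total weight $\theta$. Its nuisance columns are $\sqrt{C'/(m-1)}\,e_u$, where $u$ runs over a uniformly chosen set of $m-1$ inner coordinates.

Here and below, "uniformly chosen" means that all choices are included with equal weight. For small $\eta$ the tasks satisfy our normalization.

Let $\Pi$ project onto the inner coordinates. Along the curve (8) each gain changes by $O(t^2)$, so $\Pi$ is a critical point of $F$. Substituting (8) into (13) gives

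$$
\Gamma=K-t^2\|V\|_F^2\Big[\Big(1+\frac{C'}k\Big)-\theta\Big(1-\frac\rho K\Big)\Big]+O(t^3).
$$

The rank-$k$ projection onto the outer coordinates has $\Gamma=\theta k$. Since $0<K-\rho<k+C'$, there is a rational $\theta$ with

$$
\frac Kk<\theta<\frac{1+C'/k}{1-\rho/K}.
$$

For this $\theta$, the Hessian of $\Gamma$ at $\Pi$ is negative definite, and the rank-$k$ projection has strictly larger gain. By (14), the corresponding statements hold for $F$ when $\eta$ is small. ∎

### 3.2. Computational Hardness

We reduce from the following gap problem. Its hardness is proved in Appendix B.

**Lemma 6.** *For every rational $\mu\in(0,1)$ and every $\nu>0$ there is an integer $w$ for which the following problem is NP-hard. The input is a system of homogeneous linear equations in $D$ variables, a nonempty set $\mathcal J$ of variables, and a positive integer $k_0<D$. Each equation involves at most $w$ variables, with coefficients $\pm1$, and every variable occurs in some equation. The task is to distinguish two cases.*

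- *Yes: the system has a solution $\xi\in\{0,1\}^D$ with $\sum_i\xi_i=k_0$.*
- *No: every $\xi\in[0,1]^D$ that satisfies each equation and $\sum_i\xi_i=k_0$ up to error $D^{-2}$ has $\frac1{|\mathcal J|}\sum_{j\in\mathcal J}(\xi_j-\mu)^2\le\nu$.*

The variables will be diagonal entries of $\Pi$. A $0/1$ solution gives a diagonal projection, which pays no penalty. In the No case, many diagonal entries are forced close to the maximizer of $\varphi_c$, the same function that limited the rounding in (5).

**Proof of Theorem 1(b).** The assumption reads $p<(m-1)\max\varphi_c$. Let $\ell$ be the Lipschitz constant of $\varphi_c$ on $[0,1]$. Choose rational constants $\mu,\gamma,\nu\in(0,1)$ such that

$$
(1-\gamma)(m-1)\big(\varphi_c(\mu)-\ell\sqrt{3m\nu}\big)>p+\gamma. \tag{15}
$$

Take an instance of Lemma 6 with $E$ equations. Replace each variable by a block of $N$ coordinates, where $N$ is a sufficiently large polynomial in $D$ and $E$. Set $d=DN$ and $k=k_0N$. Let $\mathcal J'$ be the union of the blocks of the variables in $\mathcal J$.

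*The probes.* There are three families.

1. Choose a set $A$ of $m-1$ coordinates uniformly from $\mathcal J'$. Every coordinate $u\in[d]$ is a signal, with total weight $1-\gamma$. If $u\notin A$, the nuisance columns are $\sqrt c\,e_v$ for $v\in A$. If $u\in A$, there is no nuisance.

2. Each equation $\sum_l\chi_l\xi_{i_l}=0$ receives total weight $\gamma N/E$. Independently and uniformly, choose signs $s_l$ and coordinates $u_l$ from the blocks $i_l$. The signal is $\sum_ls_le_{u_l}$, and the single nuisance column is $\frac{\sqrt c}{w}\sum_ls_l\chi_le_{u_l}$.

3. So far, the weighted sum of the matrices $bb^\top$ is diagonal with entries in $[1-\gamma,1]$. Add signals $e_u$ without nuisance, weighted so that this sum becomes $I$.

Since $m$ and $w$ are constants, there are polynomially many probes, and their weights have a polynomially bounded common denominator. For rational $\eta\le1/w$, all inputs are rational and have norm at most $1$. By the third step,

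$$
\Gamma(\Pi)=\operatorname{tr}\Pi-(\text{total weighted penalty}).
$$

Because $\Pi^2=\Pi$, we have $\sum_{u\notin A}\Pi_{Au}\Pi_{uA}=\Pi_{AA}-\Pi_{AA}^2$. The first family therefore has total penalty

$$
(1-\gamma)\,\mathbf E_A\operatorname{tr}\varphi_c(\Pi_{AA}). \tag{16}
$$

*Yes case.* Project onto the blocks with $\xi_i=1$. This projection is diagonal and has rank $k$. All penalties vanish, so $\Gamma=k$.

*No case.* Suppose that a projection $\Pi$ of rank $k+p$ has $\Gamma(\Pi)\ge k-\gamma$. Its total penalty is then at most $p+\gamma$. Let $\xi_i$ and $\operatorname{var}_i$ be the mean and variance of its diagonal entries in block $i$. By Jensen's inequality over the signs, the penalty of one equation is at least

$$
\frac{\gamma N}{E}\,\frac{c}{(1+c)w^2}\ \mathbf E\Big(\sum_l\chi_l\Pi_{u_lu_l}\Big)^2
=\frac{\gamma N}{E}\,\frac{c}{(1+c)w^2}\Big[\Big(\sum_l\chi_l\xi_{i_l}\Big)^2+\sum_l\operatorname{var}_{i_l}\Big].
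$$

Each square bracket is thus $O(E/N)$. Also $\sum_i\xi_i=k_0+p/N$. For our choice of $N$, all errors are at most $D^{-2}$ and all variances are at most $\nu$. By Lemma 6, the average of $(\Pi_{vv}-\mu)^2$ over $\mathcal J'$ is at most $2\nu$.

Every row of $\Pi$ has norm at most $1$. So for two distinct uniformly chosen coordinates in $\mathcal J'$ we have $\mathbf E\,\Pi_{vv'}^2\le1/(N-1)$. Hence

$$
\mathbf E_A\|\Pi_{AA}-\mu I\|_F^2\le2m\nu+\frac{m^2}{N-1}\le3m\nu.
$$

Each eigenvalue of $\Pi_{AA}$ is within $\|\Pi_{AA}-\mu I\|_F$ of $\mu$. Thus (16) is at least the left side of (15), which exceeds $p+\gamma$. This is a contradiction, so $\Gamma<k-\gamma$ for all projections of rank $k+p$.

Finally, choose an inverse polynomial $\eta$ so that $r_\eta\le\gamma/2$ in (14). Put

$$
F_0=\frac1m\Big(1-\frac{c\eta^2}{\Lambda}\Big(k-\frac\gamma2\Big)\Big),\qquad\varepsilon=\frac{c\eta^2\gamma}{4m\Lambda}.
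$$

In the Yes case $\mathrm{OPT}_k\le F_0$. In the No case $\mathrm{OPT}_{k+p}>F_0+2\varepsilon$. Evaluating $F$ at the projection sought in the theorem distinguishes the two cases. ∎

## 4. Conclusion

We determined how much larger a subspace must be for representation transfer to become tractable on arbitrary data. For every $m\ge2$ and $C$, at most three values of $p$ remain undecided for polynomial-time algorithms, and at most two for local minima. Between the two thresholds, gradient descent on the Stiefel manifold can be trapped although a convex program and Gaussian sampling solve the problem.

Our lower bounds are worst-case statements about objective (1), not about the transfer risk itself. The analysis also relies on the learner minimizing its own term of that objective. If the ridge parameter is chosen independently of the prior variance, convexity in $M$ can fail, and the thresholds for that case remain open.

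## Appendix A. Proof of Lemma 3

The case $K=d$ is trivial, so let $K<d$. We may take $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_{d-1})$. By symmetry under sign changes, $\mathbf E\Pi$ is diagonal, and it suffices to treat the entry with index $0$.

Arrange the $K$ random vectors as columns of a matrix. Its rows are $\sqrt{\sigma_j}\,g_j^\top$, with independent standard Gaussian $g_j\in\mathbb R^K$. The matrix $A=\sum_{j\ge1}\sigma_jg_jg_j^\top$ is almost surely invertible. Put

$$
Y=g_0^\top A^{-1}g_0,\qquad z_j=g_0^\top A^{-1}g_j,\qquad q_j=g_j^\top A^{-1}g_j.
$$

By the Sherman–Morrison formula, $1-\Pi_{00}=\psi(Y)$, where $\psi(y)=1/(1+\sigma_0y)$. We must show $\mathbf E\psi(Y)\le\psi(1)$.

Fix $j\ge1$ and rotate the pair $(g_0,g_j)$ with velocities $\dot g_0=-g_j$ and $\dot g_j=g_0$. This preserves the joint law. Since $\dot A=\sigma_j(g_0g_j^\top+g_jg_0^\top)$, we have

$$
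\dot Y=-2z_j(1+\sigma_jY),\qquad\dot z_j=Y-q_j(1+\sigma_jY)-\sigma_jz_j^2.
$$

The derivative of $\sigma_jz_j\psi(Y)/(1+\sigma_jY)$ has mean zero, which reads

$$
\mathbf E\Big[\psi(Y)\Big(\frac{\sigma_jY}{1+\sigma_jY}-\sigma_jq_j+\frac{\sigma_j^2z_j^2}{1+\sigma_jY}\Big)-2\sigma_jz_j^2\,\psi'(Y)\Big]=0. \tag{17}
$$

To justify this, first replace $A$ by $A+\delta I$. The formulas for the derivatives are unchanged, and all functions are then smooth with polynomial growth. The integrand in (17) is bounded uniformly in $\delta$, because $\sigma_jq_j\le1$ and $\sigma_jz_j^2\le Y$. So we may let $\delta\to0$.

Now sum (17) over $j\ge1$. We have $\sum_j\sigma_jq_j=K$ and $\sum_j\sigma_jz_j^2=Y$. The second identity implies $\sum_j\sigma_j^2z_j^2/(1+\sigma_jY)\le1$. Write $u=\psi(Y)$, so that $-Y\psi'(Y)=u(1-u)$. We obtain

$$
(K-1)\,\mathbf Eu\le\mathbf E\Big[\sum_{j\ge1}\Big(\frac1u+\frac{\sigma_0}{\sigma_j(1-u)}\Big)^{-1}+2u(1-u)\Big].
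$$

The right-hand integrand is concave in $u\in(0,1)$, since the harmonic mean of positive affine functions is concave. Define $\bar y>0$ by $\psi(\bar y)=\mathbf Eu$. Applying Jensen's inequality and dividing by $\mathbf Eu$ gives

$$
K-1\le\sum_{j\ge1}\frac{\sigma_j\bar y}{1+\sigma_j\bar y}+\frac{2\sigma_0\bar y}{1+\sigma_0\bar y}<\operatorname{df}(\bar y\Sigma)+1.
$$

Since $\operatorname{df}(\Sigma)\le K-2$, this forces $\bar y>1$. Hence $\mathbf E\psi(Y)<\psi(1)$. ∎

## Appendix B. Proof of Lemma 6

An instance of Label Cover is a biregular bipartite graph on $\mathcal V\cup\mathcal U$, with a map $\pi_{vu}:[R]\to[R']$ for every edge $(v,u)$. A labeling satisfies the edge if $\pi_{vu}$ sends the label of $v$ to the label of $u$. For every $s>0$ there are constants $R,R'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $s$ of the edges (Arora et al., 1998; Raz, 1998; for regularity see Feige, 1998).

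Take $s=\nu/2$. By taking disjoint copies we may assume that the instance is larger than any given constant. Since $\mu$ is rational, there is a multiset $\Omega$ of vectors in $\{0,1\}^R$, of constant size, whose uniformly chosen element has independent Bernoulli$(\mu)$ entries.

Introduce variables $t$, $\lambda_{v,r}$, $\lambda_{u,r'}$ and $\zeta_{v,\omega}$. For all $v\in\mathcal V$, edges $(v,u)$, labels $r'\in[R']$ and $\omega\in\Omega$, impose

$$
\sum_r\lambda_{v,r}=t,\qquad\lambda_{u,r'}=\sum_{r:\,\pi_{vu}(r)=r'}\lambda_{v,r},\qquad\zeta_{v,\omega}=\sum_r\omega_r\lambda_{v,r}.
$$

Let $\mathcal J$ consist of the variables $\zeta_{v,\omega}$. Put $w=R+1$ and $k_0=1+|\mathcal U|+|\mathcal V|+\mu|\Omega||\mathcal V|$. A labeling that satisfies all edges gives a $0/1$ solution with $t=1$ and sum $k_0$.

Now suppose that no labeling satisfies more than a fraction $s$ of the edges. Take a point of $[0,1]^D$ as in the No case. Constants in $O(\cdot)$ depend only on $\mu$ and $\nu$.

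Each sum $\sum_r\lambda_{v,r}$ and $\sum_{r'}\lambda_{u,r'}$ equals $t+O(D^{-2})$. The average of $\zeta_{v,\omega}$ over $\omega$ equals $\mu t+O(D^{-2})$. Summing all variables gives $k_0=k_0t+O(1/D)$, so $t=1+O(1/D)$. By independence of the entries of $\omega$,

$$
\mathbf E_\omega(\zeta_{v,\omega}-\mu)^2=\mu(1-\mu)\sum_r\lambda_{v,r}^2+O(1/D). \tag{18}
$$

Label the vertices independently, with probabilities proportional to $\lambda$. Nonnegativity gives $\lambda_{u,\pi_{vu}(r)}\ge\lambda_{v,r}-D^{-2}$. So the edge $(v,u)$ is satisfied with probability at least $\sum_r\lambda_{v,r}^2-O(1/D)$. By regularity, the average of $\sum_r\lambda_{v,r}^2$ over $v$ is at most $s+O(1/D)$. The average of (18) over $v$ is therefore at most $\nu$ for large $D$. ∎

## References

Ando, R. K. and Zhang, T. A framework for learning predictive structures from multiple tasks and unlabeled data. *JMLR*, 2005.

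Argyriou, A., Evgeniou, T., and Pontil, M. Convex multi-task feature learning. *Machine Learning*, 2008.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Baxter, J. A model of inductive bias learning. *JAIR*, 2000.

Bellare, M. and Rogaway, P. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.

Brieden, A. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 2002.

Briët, J., Regev, O., and Saket, R. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

Cai, T., Chakraborty, A., and Kpotufe, S. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

Chen, J., Tang, L., Liu, J., and Ye, J. A convex formulation for learning shared structures from multiple tasks. *ICML*, 2009.

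Chikuse, Y. The matrix angular central Gaussian distribution. *J. Multivariate Analysis*, 1990.

Criscitiello, C. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.

Dereziński, M. and Rebrova, E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Mathematics of Data Science*, 2024.

Ding, S., Du, F., and Fang, C. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 2011.

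Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. *COLT*, 2019.

Maurer, A. Transfer bounds for linear feature learning. *Machine Learning*, 2009.

Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 2016.

McRae, A. D. and Boumal, N. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optimization*, 2024.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

Pataki, G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 1998.

Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

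Raz, R. A parallel repetition theorem. *SIAM J. Computing*, 1998.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019. arXiv:1902.11281.

Tripuraneni, N., Jin, C., and Jordan, M. I. Provable meta-learning of linear representations. *ICML*, 2021.
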